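# Nudging Induced Neural Networks Recover Every Detectable System from Almost Every Initial Guess

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nudging induced neural network (NINN) assimilates data through feedback in the hidden layers of a ResNet. It retains only one state estimate between observations. We determine what such an algorithm can achieve. First, the filters produced by all ResNets with a given input-output map are characterized exactly. Second, for a dissipative invertible system, one of these ResNets yields exponential convergence from almost every initial guess, down to the level of the network and observation errors, if and only if the system is detectable. For a generic system one observed component is enough, whatever the dimension. Third, the null set of initial guesses cannot be removed in general. An obstruction is exhibited for the Lorenz 63 equations.

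## 1. Introduction

A residual neural network (ResNet) can be trained so that its input-output map $F$ approximates the update map $S$ of a dynamical system $u_{k+1}=S(u_k)$ in $\mathbb R^d$. Antil, Löhner and Price [1] turn such a network into a data assimilation algorithm by adding feedback to its layers,

$$h_{\ell+1}=h_\ell+\tau\sigma(W_\ell h_\ell+b_\ell)-\tau\mu\,g_{\ell+1}(y,h_\ell).\tag{1.1}$$

Here $y$ is a partial observation. One pass through the resulting NINN updates an estimate $w_k$ of $u_k$:

$$w_{k+1}=G(w_k,y_{k+1}).\tag{1.2}$$

The error bounds in [1] consist of the network error, a term $2^{-k}|w_0-u_0|^2$, and a third term. For partial observations the third term is bounded only through the assimilation error or the feedback residual itself, so convergence does not follow. Moreover, in the experiments of [1], ResNets trained on the same dynamics give very different NINNs.

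Since the feedback acts on hidden features, $G$ depends on how the network computes $F$. This suggests a question: *among all ResNets that compute the same map, how good can the best NINN be?*

The difficulty is that the hidden features are discarded after each pass. The recursion (1.2) has no covariance matrix, no stored observations and no clock. Existing convergence results either restrict the system or supply extra memory.

- Classical nudging [5], and its recent extension to learned surrogates [13], require observations that resolve the unstable scales.
- The extended Kalman filter carries a matrix and converges locally [17].
- Kazantzis–Kravaris/Luenberger observers converge globally under weak observability. For a scalar observation, the constructions in [3, 9] use $2d+2$ state variables. The guarantees for recurrent networks in [2] also use an enlarged state, and rewriting such observers in the original coordinates keeps the extra variables [6].
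- Learned filters with a single state estimate perform well numerically [8, 14]. The existence theorem in [14], however, assumes a global invertible transformation of $\mathbb R^d$ to a linear form. Its authors note that this is restrictive.

We show that neither restriction is needed. For every detectable system, and every ResNet sufficiently close to $S$ in $C^1$, there is a ResNet with the same input-output map whose NINN satisfies

$$|w_k-u_k|\le C\varepsilon+M(w_0)\,\rho^k\,|w_0-u_0|,\qquad \int M(w_0)^2\,dw_0\le C.\tag{1.3}$$

Here $\rho<1$, and $\varepsilon$ bounds the network and observation errors. The estimate holds for every true trajectory, and detectability is necessary for it. To our knowledge, the existence of a $C^1$, time-invariant, $d$-dimensional filter with this property is new even without reference to networks.

Switching between a local and a global observer is a known device [4], and so is the use of volume expansion to prove almost global convergence [16]. The new step is to store the switching logic and the past observations in the estimate itself, using a local diffeomorphism that expands volume strongly wherever the logic is undecided.

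**Outline:** Section 2 fixes the setting. Section 3 identifies the filters that NINNs produce. Section 4 proves (1.3) and its converse. Section 5 shows that $M$ cannot always be finite everywhere.

## 2. Objectives and Definitions

We write $|\cdot|$ for the Euclidean norm, $[x]_i$ for a component of $x$, and $t_+=\max\{t,0\}$.

### 2.1. Dynamics and Observations

Let $d\ge2$, and let $B\subset\mathbb R^d$ be the closed ball of radius $r_B$ about the origin. Let $P:\mathbb R^d\to\mathbb R^m$ select the first $m\ge1$ components. Observations lie in the closed ball $Y\subset\mathbb R^m$ of radius $r_B+1$ about the origin.

**Assumption 2.1 (Dynamics).** The map $S$ is $C^1$ near $B$ and injective on $B$, its derivative is invertible on $B$, and $S(B)\subset\operatorname{int}B$.

This assumption is in force throughout. It holds for the time-$\Delta t$ map of any smooth vector field that points strictly into $B$.

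**Definition 2.2 (Detectability).** The pair $(S,P)$ is detectable with rate $\lambda\in(0,1)$ if there are $N\ge1$ and $C_0>0$ such that, for all $u,v\in B$,

$$|S^Nu-S^Nv|^2\le\lambda^N|u-v|^2+C_0\sum_{j=0}^{N-1}|PS^ju-PS^jv|^2.\tag{2.1}$$

**Definition 2.3 (Error level).** For a map $F$, a trajectory $u_k=S^ku_0$ and observations $y_k$, set

$$\varepsilon=\sup_{k\ge1}\max\{|F(u_{k-1})-u_k|,\ |y_k-Pu_k|\}.$$

### 2.2. DNN Structure

We use the architecture of [1]. For an input $w\in\mathbb R^d$,

$$h_1=\sigma(W_0w+b_0),\qquad h_{\ell+1}=h_\ell+\tau\sigma(W_\ell h_\ell+b_\ell),\qquad F(w)=W_{L-1}h_{L-1},\tag{2.2}$$

where $\ell=1,\dots,L-2$. The activation is the smoothed ReLU of [1], which can be written as

$$\sigma(t)=\frac{(t+\epsilon_\sigma)_+^2-(t-\epsilon_\sigma)_+^2}{4\epsilon_\sigma},\qquad\epsilon_\sigma>0.$$

**Definition 2.4 (The class $\mathcal A$).** Let $\mathcal A$ be the smallest class of maps between Euclidean spaces that contains the affine maps and $t\mapsto t_+^2$, and is closed under composition and concatenation.

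Every map in $\mathcal A$ is $C^1$. The class contains $\sigma$, all polynomials, and all $C^1$ quadratic splines with finitely many knots. It is closed under products.

## 3. NINNs

### 3.1. Type 2 Methods

Fix $\tau,\mu>0$ with $\nu:=\tau\mu\ne1$. Let $\mathcal F_\ell(h)$ be the output obtained by running (2.2), without feedback, from $h_\ell=h$. Let $p_i$ be the $i$-th row of $W_{L-1}$. We use (1.1) for $\ell=1,\dots,L-2$ with

$$g_{\ell+1}(y,h_\ell)=\sum_{i=1}^m[\mathcal N_\ell]_i\,\frac{p_i^\top}{\|p_i\|_1},\qquad\mathcal N_\ell=P\mathcal F_\ell(h_\ell)-y.\tag{3.1}$$

This is the Type 2 feedback called NINN #2 in [1], applied to each observed output of one network. The resulting output $G(w,y)$ is called the *filter* of the ResNet. In (1.2) the target is the observation at the time of the output, whereas the analysis in [1] uses the preceding observation.

**Theorem 3.1.** *The input-output map and the filter of every ResNet belong to $\mathcal A$ and satisfy*

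$$G(w,PF(w))=F(w).\tag{3.2}$$

*Conversely, let $F,G\in\mathcal A$ satisfy (3.2) on $B$. Then some ResNet has input-output map $F$ on $B$ and filter $G$ on $B\times Y$.*

*Proof.* Membership in $\mathcal A$ is clear. If $y=PF(w)$, induction on $\ell$ shows that every $\mathcal N_\ell$ vanishes, which gives (3.2).

For the converse, call a pair of neurons a *register*, with value equal to their difference. A neuron with zero weights and bias $-\epsilon_\sigma$ is left unchanged by a residual layer.

Let $f$ be an affine function of the hidden state. Since $\sigma(t)-\sigma(-t)=t$, one layer can add $f$ to a register. One layer can also add a positive multiple of $f_+^2$ when $f$ has bounded range, because

$$\sigma(cf-\epsilon_\sigma)=\frac{c^2f_+^2}{4\epsilon_\sigma}\qquad\text{for } c>0,\ cf\le2\epsilon_\sigma.$$

Hence finitely many layers evaluate any map in $\mathcal A$ exactly on a bounded set, using fresh registers (compare [12]).

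Let $W_{L-1}$ read a vector $q$ of $d$ registers. The feedback (3.1) then changes only $q$, by $-\nu P^\top\mathcal N_\ell$. Build the network as follows.

1. The input layer stores $w$ and sets all other registers, including $q$, to zero.
2. Layer $\ell=1$ adds nothing.
3. Layer $\ell=2$ stores $e=Pq/\nu$.
4. The following layers compute, from $w$ and $e$ alone,
$$\hat y=PF(w)+e,\qquad x=G(w,\hat y),\qquad x'=x+\frac{\nu}{1-\nu}P^\top(Px-\hat y).$$
They are chosen to be exact for $w\in B$ and $e\in\{0\}\cup(Y-PF(B))$.
5. Layer $\ell=L-2$ adds $x'-q$ to $q$.

Without feedback we have $e=0$, and (3.2) gives the output $x'=F(w)$.

With feedback we therefore have $\mathcal N_1=PF(w)-y$. Thus $e=y-PF(w)$ and $\hat y=y$. The last layer cancels all earlier changes of $q$, and $\mathcal N_{L-2}=Px'-y=(Px-y)/(1-\nu)$. The output is $x'-\nu P^\top\mathcal N_{L-2}=x=G(w,y)$. ∎

### 3.2. System of ResNets

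The experiments in [1] use a separate ResNet for each output component. Feedback can then change only the observed outputs, and this is a real restriction.

For example, let $d=2$ and $m=1$, and let $F$ have a fixed point with derivative $\begin{pmatrix}0&-1\\1&3\end{pmatrix}$. This linearization is observable. By (3.2), the linearization of any such filter has the form $\begin{pmatrix}0&t\\1&3\end{pmatrix}$. Its trace is $3$, so it is unstable. For this reason we work with a single network whose outputs share their hidden layers.

## 4. Error Analysis

In Sections 4.1 and 4.2 we prepare a local filter and a way to switch smoothly between several rules. They are combined in Section 4.3.

### 4.1. Local Tracking

In this subsection $(S,P)$ is detectable with rate $\lambda$, and $\rho\in(\sqrt\lambda,1)$. A *$\delta$-orbit of length $n$* is a sequence $v_0,\dots,v_n\in B$ with $|v_{j+1}-S(v_j)|\le\delta$.

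**Lemma 4.1.** *For every $r'>0$ there are $n\ge1$ and $\delta>0$ with the following property. If two $\delta$-orbits of length $n$ satisfy $|Pv_j-Pv_j'|\le\delta$ for $1\le j\le n$, then $|v_n-v_n'|\le r'$.*

*Proof.* Take $n=1+lN$ with $2r_B\lambda^{lN/2}<r'$. If no $\delta$ works, compactness gives two exact orbits with equal observations at times $1,\dots,n$ and final distance at least $r'$. Applying (2.1) $l$ times contradicts this. ∎

Fix closed balls $B_1,B_2$ about the origin with

$$S(B)\subset\operatorname{int}B_1,\qquad B_1\subset\operatorname{int}B_2,\qquad B_2\subset\operatorname{int}B.$$

The next lemma is a finite-horizon version of the Kalman update in information form.

**Lemma 4.2.** *Let $\Delta>0$. There are $T\in\mathcal A$, constants $C_1\ge1$ and $r,\varepsilon_0>0$, and norms $|\cdot|_x$ for $x\in S^N(B)$ with $|\xi|\le|\xi|_x\le C_1|\xi|$, such that:*

*(i) $T(B_1\times Y)\subset B_2$, and $D_zT(z,y)$ is invertible on $B_1\times Y$.*

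*(ii) On $B_1\times Y$ we have $|T(z,y)-z|\le\min\{\Delta,\ C_1|y-PT(z,y)|\}$. Moreover, $T(z,y)=z$ if $y=Pz$ or $|y-Pz|\ge\Delta$.*

*(iii) Let $\|F-S\|_{C^1(B)}\le\varepsilon_0$ and $\varepsilon\le\varepsilon_0$. If $k\ge N$, $w\in B$ and $|w-u_k|_{u_k}\le r$, then*

$$|T(F(w),y_{k+1})-u_{k+1}|_{u_{k+1}}\le\rho\,|w-u_k|_{u_k}+C_1\varepsilon.$$

*Proof.* Let $X=S^N(B)$. For a vector $\xi$ at $z\in X$, let $\xi_{-j}$ be the vector at $S^{-j}z$ that $DS^j$ maps to $\xi$. Put $K_0=C_0\lambda^{-N}$. Letting $v\to u$ in (2.1), and using continuity at boundary points, gives

$$|\xi|^2\le\lambda^N|\xi_{-N}|^2+K_0\sum_{j=1}^N\lambda^j|P\xi_{-j}|^2.\tag{4.1}$$

With $K_1=(N+1)K_0$, define the quadratic forms

$$R_z(\xi)=\sum_{j=0}^{N-1}\lambda^j|\xi_{-j}|^2+K_0\sum_{j=1}^N(N+1-j)\lambda^j|P\xi_{-j}|^2,\qquad Q_z(\xi)=R_z(\xi)+K_1|P\xi|^2.$$

They are continuous in $z$, and we identify them with their matrices. Set $|\xi|_z^2=Q_z(\xi)$. If $z=S(x)$ with $x\in X$, then by (4.1),

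$$\lambda Q_x(\xi_{-1})-R_z(\xi)=\lambda^N|\xi_{-N}|^2-|\xi|^2+K_0\sum_{j=1}^{N+1}\lambda^j|P\xi_{-j}|^2\ge0.$$

Let $\kappa_0(z)=K_1Q_z^{-1}P^\top$. Then $I-\kappa_0P=Q_z^{-1}R_z$ and $R_zQ_z^{-1}R_z\le R_z$. Therefore

$$|(I-\kappa_0(Sx)P)\,DS(x)\,\xi|_{Sx}\le\sqrt\lambda\,|\xi|_x,\qquad x\in X.\tag{4.2}$$

Also $P\kappa_0=I-(I+K_1PR_z^{-1}P^\top)^{-1}$, so $\|P\kappa_0\|\le1-2c$ on $X$ for some $c>0$. This constraint is convex, so $\kappa_0$ has a continuous extension to $B$ that respects it. Approximate the extension by a polynomial $\kappa$, so closely that $\|P\kappa\|\le1-c$ on $B$ and (4.2) holds for $\kappa$ with a factor $\rho'<\rho$.

Choose a nonincreasing $\chi\in\mathcal A$ with $\chi(t)=1$ for $t\le1$, $\chi(t)=0$ for large $t$, and $2|t\chi'(t)|\le1$. This is possible because $\int_1^\infty dt/t=\infty$. For small $\eta_0>0$ put

$$g(e)=\chi(|e|^2/\eta_0^2)\,e,\qquad T(z,y)=z+\kappa(z)\,g(y-Pz).$$

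Then $\|Dg\|\le1$, $|g(e)|\le|e|$, and $g$ is supported in a ball of radius $O(\eta_0)$. We have $D_zT=I-\kappa\,Dg\,P+O(\eta_0)$ and

$$|\det(I-\kappa\,Dg\,P)|=|\det(I_m-P\kappa\,Dg)|\ge c^m.$$

Furthermore $|y-PT(z,y)|\ge c|y-Pz|$. This proves (i) and (ii) for small $\eta_0$.

For (iii), let $\xi=w-u_k$ and $z=F(w)$. Then

$$z-u_{k+1}=DS(u_k)\xi+o(1)|\xi|+O(\varepsilon),$$

where $o(1)\to0$ uniformly as $r,\varepsilon_0\to0$. For small $r$ and $\varepsilon_0$ the cutoff equals one, so

$$T(z,y_{k+1})-u_{k+1}=(I-\kappa(z)P)(z-u_{k+1})+O(\varepsilon).$$

Since $u_k\in X$, $\kappa(z)=\kappa(u_{k+1})+o(1)$ and $\rho'<\rho$, the claim follows. ∎

### 4.2. Smooth Switching

We will use the following fact. Let $f(x,y)$ be $C^1$ with $D_xf$ invertible on a compact set $K\times Y$. Then, uniformly in $y$ and in Borel sets $\Omega$,

$$\operatorname{vol}\{x\in K:f(x,y)\in\Omega\}\le C\operatorname{vol}\Omega.\tag{4.3}$$

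To see this, cover $K\times Y$ by finitely many open sets on which $(x,y)\mapsto(f(x,y),y)$ is injective, and change variables in $x$.

**Definition 4.3 (Tests and patterns).** A *test* is a function $t_j(\xi,y)=[\xi]_{i_j}-\beta_j(y)$ with $\beta_j\in\mathcal A$. Given tests $t_1,\dots,t_J$, a *pattern* is an element $\omega\in\{0,1\}^J$. For a tolerance $\gamma>0$, the pattern is *compatible* with $(\xi,y)$ if $t_j(\xi,y)\ge-\gamma$ whenever $\omega_j=1$, and $t_j(\xi,y)\le\gamma$ whenever $\omega_j=0$.

Interpolating between rules by a partition of unity can create critical points, and then (4.3) is lost. The next lemma switches without critical points.

**Lemma 4.4.** *Fix finitely many tests, a tolerance $\gamma$, a pattern $\omega_*$, and nonempty open sets $V_\omega\subset\operatorname{int}B$ for $\omega\ne\omega_*$. There is a constant $C$ such that, for every $\Lambda\ge1$, there are $U\in\mathcal A$ with $U(B_2\times Y)\subset B$ and closed sets $Z_y\subset B_2$ with the following properties on $B_2\times Y$.*

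*(i) If $\omega_*$ is the only compatible pattern, then $U(\xi,y)=\xi$.*

*(ii) If $\xi\notin Z_y$, there is a compatible pattern $\omega$ such that either $\omega=\omega_*$ and $|U(\xi,y)-\xi|\le\gamma$, or $\omega\ne\omega_*$ and $U(\xi,y)\in V_\omega$.*

*(iii) For every Borel set $\Omega$,*

$$\operatorname{vol}\{\xi\in B_2:U(\xi,y)\in\Omega\}\le C\operatorname{vol}\Omega,\qquad\operatorname{vol}\{\xi\in Z_y:U(\xi,y)\in\Omega\}\le\frac C\Lambda\operatorname{vol}\Omega.$$

*Proof.* Decreasing $\gamma$ strengthens the statement. We may thus assume that the closed $\gamma$-neighborhood $D$ of $B_2$ lies in the interior of a concentric closed ball $D'\subset\operatorname{int}B$.

*Step 1: pulling the patterns apart.* Let $\mathbf e_i$ be the standard basis, and put

$$v_j=2^{j+1}r_B\,\mathbf e_{i_j},\qquad x_\omega=\sum_j(\omega_j-\omega_{*j})v_j,\qquad D_\omega=D+x_\omega.$$

The points $x_\omega$ are at least $4r_B$ apart, and $x_{\omega_*}=0$. Let $\vartheta=\min\{1/3,\ \gamma/\sum_j|v_j|\}$.

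Take a nondecreasing $\phi\in\mathcal A$ with $\phi=0$ on $(-\infty,-\gamma]$, $\phi=1$ on $[\gamma,\infty)$, and $\phi'\ge\Lambda/|v_1|$ wherever $\vartheta\le\phi\le1-\vartheta$. It is obtained by compressing a fixed quadratic spline step. Define

$$\Sigma(\xi,y)=\xi+\sum_j\big(\phi(t_j(\xi,y))-\omega_{*j}\big)v_j,$$

$$Z_y=\{\xi\in B_2:\vartheta\le\phi(t_j(\xi,y))\le1-\vartheta\text{ for some }j\}.$$

The map $\Sigma(\cdot,y)$ acts on each coordinate separately, with derivative at least one. It is therefore injective. Its Jacobian determinant is at least $1$ everywhere and at least $\Lambda$ on $Z_y$. The set $\Sigma(B_2\times Y)$ and all the $D_\omega$ lie in a closed ball $B'$ that does not depend on $\Lambda$.

If $\xi\notin Z_y$, rounding the numbers $\phi(t_j)$ gives a compatible pattern $\omega$ with

$$|\Sigma(\xi,y)-\xi-x_\omega|\le\gamma,\qquad\text{hence}\qquad\Sigma(\xi,y)\in D_\omega.\tag{4.4}$$

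If $\omega_*$ is the only compatible pattern, then $\phi(t_j)=\omega_{*j}$ for all $j$, and $\Sigma(\xi,y)=\xi$.

*Step 2: sending each ball to its target.* We use the disc theorem [15], [11, §8.3] in the following form. For $d\ge2$, finitely many smooth orientation-preserving embeddings of disjoint closed $d$-balls into $\mathbb R^d$, with disjoint images, extend to one diffeomorphism of $\mathbb R^d$. (Apply the one-ball theorem successively in the connected complement of the images already placed.)

Take an orientation-preserving diffeomorphism $\Psi:\mathbb R^d\to\operatorname{int}B$ with $\Psi^{-1}(D')\subset\{[x]_1>0\}$. Write $\mathbb R^d=\mathbb C\times\mathbb R^{d-2}$ and let

$$\Pi=\Psi\circ(\exp\times\mathrm{id}).$$

This is a periodic local diffeomorphism with dense image in $\operatorname{int}B$. The principal logarithm gives an orientation-preserving embedding $\iota$ of $D'$ with $\Pi\circ\iota=\mathrm{id}$.

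Each set $\Pi^{-1}(V_\omega)$ is open and unbounded. We can therefore choose a closed ball in each of them, so that these balls are disjoint from each other and from $\iota(D')$. By the disc theorem, some diffeomorphism $\Phi$ equals $\iota$ on $D'$ and maps each $D_\omega$, $\omega\ne\omega_*$, onto the corresponding chosen ball. Then $H_0=\Pi\circ\Phi$ is a local diffeomorphism into $\operatorname{int}B$. It is the identity on $D'$, and $H_0(D_\omega)\subset V_\omega$.

*Step 3: passing to $\mathcal A$.* Choose $\chi_0\in\mathcal A$ equal to $0$ on $D$ and to $1$ outside $D'$. Then $H_0=\mathrm{id}+\chi_0\,(H_0-\mathrm{id})$. Let $H=\mathrm{id}+\chi_0\,\pi$, where the polynomial $\pi$ approximates $H_0-\mathrm{id}$ in $C^1(B')$. Then $H=\mathrm{id}$ on $D$. For a close enough approximation, $H(B')\subset B$, $H(D_\omega)\subset V_\omega$, and $DH$ is invertible on $B'$. The map $H$ does not depend on $\Lambda$.

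Set $U=H\circ\Sigma$. Properties (i) and (ii) follow from Step 1 and (4.4). Property (iii) follows from (4.3) for $H$, together with the injectivity and Jacobian bounds for $\Sigma$. ∎

### 4.3. Convergence Estimates

**Theorem 4.5.** *Let $(S,P)$ be detectable with rate $\lambda$, and let $\rho\in(\sqrt\lambda,1)$. There are $C,\varepsilon_0>0$ such that the following holds.*

*For every ResNet whose input-output map satisfies $\|F-S\|_{C^1(B)}\le\varepsilon_0$, there is a ResNet with the same input-output map on $B$ whose filter maps $B\times Y$ into $B$ and has this property. For every $u_0\in B$ and all observations with $\varepsilon\le\varepsilon_0$, the iterates (1.2) satisfy*

$$|w_k-u_k|\le C\varepsilon+M(w_0)\,\rho^k\,|w_0-u_0|\qquad(k\ge0,\ w_0\in B).\tag{4.5}$$

*Here $M:B\to[0,\infty]$ may depend on the network, the trajectory and the observations. It satisfies $\int_BM^2\le C$, and $M(w_0)\le C$ whenever $|w_0-u_0|\le\varepsilon_0$.*

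*Conversely, if this conclusion holds for some $\rho<1$ and $C,\varepsilon_0>0$, then $(S,P)$ is detectable.*

The filter follows the local update while its forecast matches the data. Otherwise it moves to a part of $B$ that the true trajectory has left. There it records $n$ observations through its position, and then jumps close to the true state.

*Proof.* *Step 1: room for memory.* Let $a_0$ and $a_8$ be the maxima of $[x]_1$ over $S^2(B)$ and $S(B)$, respectively. The compact set $S^2(B)$ lies in the open set $S(\operatorname{int}B)$, so $a_0<a_8$. Put

$$\Delta=(a_8-a_0)/8,\qquad a_j=a_0+j\Delta,$$

and take $T,C_1,r$ from Lemma 4.2.

Call $w\in B$ *low* if $[S(w)]_1<a_1$. There is $\delta_0>0$ such that all points of $B$ within distance $\delta_0$ of $S(B)$ are low. Choose further constants in this order:

- $n_1$ and $\delta_1\le\delta_0$ from Lemma 4.1 with $r'=r/C_1$;
- $\eta=\min\{r,\ \Delta/2,\ \delta_1/(4\sqrt m\,C_1)\}$, and $n_2$ with $\rho^{n_2}r\le\eta/8$;
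- $n$ and $\delta\le\delta_0/2$ from Lemma 4.1 with $r'=\eta/(8C_1)$.

Fix a finite $\delta/5$-net of $Y$ and call its points *letters*. To each word $\alpha$ of length at most $n$, including the empty word $\emptyset$, we assign a nonempty open set $O_\alpha\subset\operatorname{int}B$.

For words of length less than $n$, choose distinct numbers $s_\alpha\in(a_6,a_7)$. Choose $0<\delta_2\le\Delta/2$ so that these numbers are at least $4\delta_2$ apart, and put

$$O_\alpha=\{w\in\operatorname{int}B:|[S(w)]_1-s_\alpha|<\delta_2\}.$$

This set is nonempty by the intermediate value theorem.

For a word of length $n$, choose a $\delta$-orbit with $|Pv_j-\alpha_j|\le\delta/2$ for $1\le j\le n$, and put $c_\alpha=v_n$. If there is no such orbit, take any $c_\alpha\in S(B)$. Let

$$O_\alpha=\{w\in\operatorname{int}B:|w-c_\alpha|<\min\{\eta/(8C_1),\ \delta_0/2\}\}.$$

All points of this set are low.

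Finally let $c_1=\Delta/(r_B+1)$, and choose $\gamma,\varepsilon_0>0$ with

$$\gamma,\varepsilon_0\le\min\Big\{1,\ \frac{(1-\rho)\eta}{16C_1},\ \frac{\delta_2}4,\ \frac\delta{10},\ \frac{c_1\delta}{40\sqrt m}\Big\}.\tag{4.6}$$

We also take $\varepsilon_0$ so small that Lemma 4.2(iii) applies, $F(B)\subset B_1$, and $F$ is injective on $B$ with $|\det DF|$ bounded below independently of $F$. This is possible because $S$ is bi-Lipschitz on the convex set $B$.

*Step 2: the filter.* Define

$$f_0(\xi,y)=[\xi]_1-\frac{([y]_1-a_1)_+^2}{4\Delta},\qquad f_i(\xi,y)=f_0(\xi,y)-c_1[y]_i\quad(1\le i\le m).$$

Let $\Gamma$ be a finite grid in $[a_4,a_9]$ that contains both endpoints and has spacing at most $\gamma$. We use the tests

$$[\xi]_i-[y]_i+\eta,\qquad[\xi]_i-[y]_i-\eta\quad(1\le i\le m),\qquad f_i-\theta\quad(0\le i\le m,\ \theta\in\Gamma).$$

Let $\omega_*$ assign $1$ to the tests of the first kind and $0$ to all others.

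For a pattern $\omega$, let $\hat f_i$ be the largest $\theta$ for which the test $f_i-\theta$ is assigned $1$. If there is none, put $\hat f_i=a_4$. For compatible $\omega$,

$$f_i\in[a_4,a_9]\ \Longrightarrow\ |\hat f_i-f_i|\le2\gamma,\qquad\qquad f_0\le a_3\ \Longrightarrow\ \hat f_0=a_4.\tag{4.7}$$

Let $\zeta(\omega)$ be a letter nearest to the vector $\big((\hat f_0-\hat f_i)/c_1\big)_{i=1}^m$. For $\omega\ne\omega_*$ define

$$V_\omega=\begin{cases}O_{\alpha\zeta(\omega)}&\text{if }|\hat f_0-s_\alpha|<2\delta_2\text{ for a word }\alpha\text{ of length less than }n,\\ O_\emptyset&\text{otherwise.}\end{cases}$$

At most one word $\alpha$ qualifies. Take $U$ and $Z_y$ from Lemma 4.4, with $\Lambda$ to be fixed in Step 5, and set

$$G(w,y)=U\big(T(F(w),y),\,y\big).$$

Since $t_+^2/(4\Delta)\ge t-\Delta$, we have $f_i-\theta\le[\xi]_1-[y]_1-\Delta$ for every $i$ and $\theta$. Hence $\omega_*$ is the only compatible pattern when $|y-P\xi|\le\eta/2$, and

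$$U(\xi,y)=\xi\qquad\text{if }|y-P\xi|\le\eta/2.\tag{4.8}$$

In particular $G$ satisfies (3.2). By Theorem 3.1, it is the filter of a ResNet with input-output map $F$. It maps $B\times Y$ into $B$.

*Step 3: locking.* For $k\ge N$ write $E_k=|w_k-u_k|_{u_k}$ and $\xi_k=T(F(w_k),y_{k+1})$. Call the filter *locked* at time $k$ if $E_k\le\eta/4$.

In that case Lemma 4.2(iii) and (4.6) give $|\xi_k-u_{k+1}|_{u_{k+1}}\le\eta/4$, so $|y_{k+1}-P\xi_k|\le\eta/2$. By (4.8), $w_{k+1}=\xi_k$. A locked filter therefore stays locked, and

$$E_{k+1}\le\rho E_k+C_1\varepsilon.\tag{4.9}$$

*Step 4: regular steps force locking.* Call step $k\ge N$ *steep* if $\xi_k\in Z_{y_{k+1}}$, and *regular* otherwise. Call a regular step *accepted* if the first alternative of Lemma 4.4(ii) holds. Every other regular step ends in some $O_\alpha$. We need three facts.

(a) *An accepted step ends at a low point, and $n_1+n_2$ consecutive accepted steps lock the filter.*

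In an accepted step $|y_{k+1}-P\xi_k|\le2\sqrt m\,\eta$. By Lemma 4.2(ii),

$$|w_{k+1}-S(w_k)|\le\gamma+2\sqrt m\,C_1\eta+\varepsilon_0\le\delta_1,$$

and similarly $|Pw_{k+1}-Pu_{k+1}|\le\delta_1$. So $w_{k+1}$ is low. After $n_1$ accepted steps, Lemma 4.1 gives $E_k\le r$. Each further accepted step gives

$$E_{k+1}\le\rho E_k+C_1(\varepsilon+\gamma)\le\rho E_k+(1-\rho)\eta/8.$$

Thus the error remains at most $r$, and it is at most $\eta/4$ after $n_2$ more steps.

(b) *A regular step from a low point is accepted or ends in $O_\emptyset$.*

Indeed $f_0\le[\xi_k]_1\le a_1+\varepsilon_0+\Delta\le a_3$. By (4.7), $\hat f_0=a_4$, which is more than $2\delta_2$ away from every $s_\alpha$.

(c) *If $\alpha$ has length less than $n$, a regular step from $O_\alpha$ ends in some $O_{\alpha\zeta}$ with $|\zeta-Pu_{k+1}|\le\delta/2$.*

Since $k\ge1$, we have $u_{k+1}\in S^2(B)$ and $[y_{k+1}]_1\le a_1$. On the other hand, $|[F(w_k)]_1-s_\alpha|<5\delta_2/4$, so $[F(w_k)]_1\in(a_5,a_8)$. Lemma 4.2(ii) gives $\xi_k=F(w_k)$. Hence $f_0=[F(w_k)]_1$, and all $f_i$ lie in $[a_4,a_9]$.

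By (4.7), every compatible pattern satisfies $|\hat f_0-s_\alpha|<2\delta_2$, and in particular differs from $\omega_*$. Since $f_0-f_i=c_1[y_{k+1}]_i$, it also satisfies

$$|\zeta(\omega)-y_{k+1}|\le\delta/5+8\sqrt m\,\gamma/c_1\le2\delta/5.$$

Together with $\varepsilon\le\delta/10$, this proves (c).

By (c), $n$ regular steps from $w_k\in O_\emptyset$ end in a set $O_\alpha$ with $|\alpha_j-Pu_{k+j}|\le\delta/2$ for all $j$. The true trajectory shows that $c_\alpha$ was defined by a $\delta$-orbit. Lemma 4.1 gives $|c_\alpha-u_{k+n}|\le\eta/(8C_1)$, so the filter is locked at time $k+n$.

Now consider a run of $n_0=1+2n+n_1+n_2$ regular steps starting from any point of $B$. By (a) and (c), a low point is reached within $1+n$ steps. By (a) and (b), within $n_1+n_2$ further steps the filter locks or enters $O_\emptyset$. In the second case it locks $n$ steps later. Thus **any $n_0$ consecutive regular steps lock the filter.**

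*Step 5: steep steps are rare.* Combine (4.3) for $T$, the bounds on $F$, and Lemma 4.4(iii). There is $C_2\ge1$, independent of $\Lambda$, $F$ and $y$, such that

$$\operatorname{vol}\{w\in B:G(w,y)\in\Omega\}\le C_2\operatorname{vol}\Omega.$$

If $w$ is restricted to points at which the step is steep, the constant improves to $C_2/\Lambda$.

Let $k_*(w_0)\in[N,\infty]$ be the first time at which the filter is locked. If $k_*>N+ln_0$, then each of $l$ consecutive blocks of $n_0$ steps contains a steep step. There are $n_0^l$ ways to select one step from each block. For each selection, apply the volume bounds backward in time. This gives

$$\operatorname{vol}\{k_*>N+ln_0\}\le C_2^N\Big(\frac{n_0C_2^{n_0}}\Lambda\Big)^l\operatorname{vol}B.$$

Neither $n_0$ nor $C_2$ depends on $\Lambda$. We may therefore take $\Lambda=2n_0(C_2/\rho^2)^{n_0}$. The right-hand side becomes $C_2^N\,2^{-l}\rho^{2ln_0}\operatorname{vol}B$, and summation over $l$ yields

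$$\int_B\rho^{-2k_*(w_0)}\,dw_0\le C.\tag{4.10}$$

*Step 6: the estimate.* Use (4.9) for $k\ge k_*$, and the boundedness of $B$ for $k<k_*$. For all $k$ we obtain

$$|w_k-u_k|\le C\varepsilon+C\rho^{k-k_*}.\tag{4.11}$$

The map $G$ is Lipschitz on $B\times Y$, uniformly in $F$. Together with (3.2) at $u_k$, this gives $|w_k-u_k|\le C(|w_0-u_0|+\varepsilon)$ for $k\le N$. Decrease $\varepsilon_0$ once more, which affects no earlier choice. Then $|w_0-u_0|\le\varepsilon_0$ implies $k_*=N$, and (4.9) gives (4.5) with $M=C$.

For all other $w_0$, take $M=C\rho^{-k_*}/\varepsilon_0$ and use (4.10) and (4.11).

*Step 7: the converse.* Assume that the conclusion holds. Fix $u,v\in B$ and an arbitrary $n\ge1$, and let $\Delta_n=\max_{1\le j\le n}|PS^ju-PS^jv|$. We claim that

$$|S^nu-S^nv|\le C'\big(\rho^n|u-v|+\Delta_n\big),\tag{4.12}$$

with $C'$ independent of $n,u,v$. If $\Delta_n>\varepsilon_0$, this follows from the boundedness of $B$.

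Otherwise take a polynomial $F$ with $\|F-S\|_{C^1(B)}\le\varepsilon'\le\varepsilon_0$. It is the input-output map of a ResNet by Theorem 3.1. For both true initial states $u$ and $v$, use the observations $y_j=PS^jv$ up to time $n$, and exact observations afterward. Both error levels are at most $\max\{\Delta_n,\varepsilon'\}$, and a common $w_0$ produces a common $w_n$.

If $|u-v|\le\varepsilon_0$, take $w_0=v$. If not, choose $w_0$ at which the two functions $M^2$ have sum at most $2C/\operatorname{vol}B$. In that case $|w_0-u|$ and $|w_0-v|$ are at most $2r_B|u-v|/\varepsilon_0$. Adding the two estimates (4.5) and letting $\varepsilon'\to0$ proves (4.12).

Apply the Lipschitz map $S$ once more and square. For large $n$ this gives (2.1) with $N=n+1$ and $\lambda^N=1/2$. ∎

**Corollary 4.6 (One observed component).** *Let $m=1$. For a $C^1$-open and dense set of maps $S$ satisfying Assumption 2.1, the conclusion of Theorem 4.5 holds for every $\rho\in(0,1)$.*

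*Proof.* Suppose that $\Theta=(P,PS,\dots,PS^{2d})$ is an embedding of $B$. Then $|u-v|\le C|\Theta u-\Theta v|$, so (2.1) holds with $N=2d+1$ and every $\lambda$. Being an embedding is an open condition.

For density we use Takens' theorem [18]. It states that, for a generic smooth diffeomorphism and a generic smooth function on a compact $d$-manifold, the map formed by $2d+1$ consecutive observations is an embedding.

Approximate $S$ by a smooth map. By the disc theorem, combined with a reflection if necessary, its restriction to a slightly larger ball extends to a diffeomorphism of the sphere $\mathbb R^d\cup\{\infty\}$. Extend $P$ from that ball to a smooth function, and take a nearby generic pair $(S',P')$. The map $\psi(x)=(P'(x),[x]_2,\dots,[x]_d)$ is $C^1$-close to the identity near $B$. Hence $\psi\circ S'\circ\psi^{-1}$ is close to $S$ on $B$. Its delay map for $P$ is the delay map of $(S',P')$ composed with $\psi^{-1}$, which is an embedding. ∎

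### 4.4. Error Summary

Let $w_0$ be uniformly distributed in $B$. For a generic system with one observed component, Corollary 4.6 with $\rho^2=1/2$ gives

$$\mathbb E\,|w_k-u_k|^2\le C\big(\varepsilon^2+2^{-k}\big)$$

for every true trajectory. This has the form of the estimates in [1], without their third term. Step 7 used only the error bound and the fact that $w_n$ depends on past data. So no algorithm, whatever its memory, satisfies these bounds for a larger class of systems.

Theorem 4.5 is an existence result. The number of words grows exponentially with $n$, the network and the constant $C$ may be very large, and $\varepsilon_0$ may be very small. We do not claim that training finds this network. Theorem 3.1 shows that a loss depending only on the input-output map cannot distinguish it from a network with the useless filter $G(w,y)=F(w)$.

## 5. Exceptional Initial Guesses

Degree arguments are a classical source of obstructions to continuous stabilization [7, 10]. Here one shows that "almost every" cannot be replaced by "every". In this section $B$ is any closed ball and $P$ is any nonzero linear functional.

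### 5.1. An Index Condition

Let $F:B\to\operatorname{int}B$ be $C^1$, and suppose that $I-DF(x)$ is invertible at each fixed point $x$. Put $\operatorname{ind}x=\operatorname{sign}\det(I-DF(x))$.

Let $x_*$ be a fixed point with $DF(x_*)$ invertible, and suppose that no other fixed point has the observation $y_*=Px_*$. Let $n_+$ and $n_-$ be the sums of the indices of the fixed points with $Px>y_*$ and $Px<y_*$, respectively.

**Theorem 5.1.** *Suppose that $n_+\ne n_-$. Let $G$ be a $C^1$ map satisfying (3.2), such that $g=G(\cdot,y_*)$ maps $B$ into $B$ and $x_*$ is locally exponentially stable for $g$. Then $g$ has a second fixed point.*

*Proof.* We use the fact that the fixed point indices of a continuous self-map of $B$ sum to $1$ when its fixed points are interior and finite in number.

Suppose that $x_*$ is the only fixed point of $g$. Let $\varphi=PF-y_*$. By (3.2), $g=F$ on $\{\varphi=0\}$. Hence the map

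$$g_+=F\ \text{ on }\{\varphi\ge0\},\qquad g_+=g\ \text{ on }\{\varphi\le0\}$$

is a continuous self-map of $B$. Its fixed points are $x_*$ and the fixed points of $F$ with $Px>y_*$.

We compute its index at $x_*$. Put $J_F=I-DF(x_*)$ and $J_g=I-Dg(x_*)$. Stability gives $\det J_g>0$. Since $D\varphi(x_*)\ne0$, the two matrices agree on the hyperplane $\ker D\varphi(x_*)$. Thus

$$(\mathrm{id}-g_+)(x_*+\xi)=\mathcal L(\xi)+o(|\xi|),$$

where $\mathcal L$ equals $J_F$ on the half-space $D\varphi(x_*)\xi\ge0$ and $J_g$ on the other half-space.

Take linear coordinates $(\xi',t)$ with $t=D\varphi(x_*)\xi$. Then $J_F^{-1}\mathcal L$ is the identity for $t\ge0$. For $t\le0$ it has the form $(\xi'+tb,\ ct)$, with $c=\det J_g/\det J_F$. Deforming $b$ to zero shows that its degree is $1$ if $c>0$ and $0$ if $c<0$. The index of $g_+$ at $x_*$ is therefore $(1+\operatorname{ind}x_*)/2$.

The indices sum to $1$, so $n_+=(1-\operatorname{ind}x_*)/2$. Replacing $\varphi$ by $-\varphi$ gives the same value for $n_-$, a contradiction. ∎

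If the true trajectory is $u_k\equiv x_*$ and the observations are exact, a filter started at the second fixed point stays there forever.

### 5.2. Lorenz 63

Consider $\dot u=f(u)$ with

$$f(x_1,x_2,x_3)=\big(10(x_2-x_1),\ x_1(28-x_3)-x_2,\ x_1x_2-\tfrac83x_3\big).$$

The field points strictly into every large ball $B$ centered at $(0,0,38)$. Its equilibria are $0$ and $x_\pm=(\pm\sqrt{72},\pm\sqrt{72},27)$, and

$$\det(-Df(0))=-720,\qquad\det(-Df(x_\pm))=1440.$$

The time-$\Delta t$ map satisfies $S(u)-u=\Delta t\,f(u)+O(\Delta t^2|f(u)|)$ on $B$. For small $\Delta t$ its fixed points are therefore exactly $0,x_+,x_-$, with indices $-1,+1,+1$.

Let $Pu=c\cdot u$, where

$$\sqrt{72}\,\big|[c]_1+[c]_2\big|<27\,\big|[c]_3\big|.\tag{5.1}$$

Then $Px_+$ and $Px_-$ have the same sign, so $\{n_+,n_-\}=\{2,0\}$ at $x_*=0$. The fraction of unit vectors $c$ that satisfy (5.1) is $1-\pi^{-1}\arccos(585/873)\approx0.73$. The two sensors used in [1], namely $x_1$ and $x_2$, are not among them.

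For these sensors Theorem 5.1 applies to every $F$ that is $C^1$-close to $S$ and satisfies $F(0)=0$. No NINN for such an $F$ can keep $B$ invariant, track the origin locally at an exponential rate, and converge from every initial guess. The same is true for every other $C^1$ filter that satisfies (3.2).

The condition $n_+\ne n_-$ persists under $C^1$ perturbations of $S$. By Corollary 4.6 it therefore holds on a nonempty open set of detectable systems. For each of them, take $F$ close to $S$ with the relevant equilibrium as an exact fixed point. Then $M$ in Theorem 4.5 must be infinite at some point, whichever ResNet is used to compute $F$.

## 6. Conclusions

Within the class $\mathcal A$, the input-output map of a ResNet constrains its Type 2 NINN only through the identity (3.2). This freedom is enough to recover every detectable system satisfying Assumption 2.1 from almost every initial guess, with no memory beyond the current estimate. Generically, one observed component suffices. With one observed component the exceptional set cannot always be empty. We do not know whether it can be made empty for generic systems with two observed components, or whether networks of moderate size can achieve (4.5).
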